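# Characterizing Gradient Dominance in Ergodic Robust Average-Reward MDPs Beyond Rectangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust policy gradient is meant to reduce policy optimization to worst-case policy evaluation, whether or not the ambiguity set is rectangular. Its analysis rests on gradient dominance, which can fail. We characterize this property for finite ergodic average-reward MDPs with stationary policies. A compact ambiguity set yields gradient dominance for all costs, with each action allowed to occur in two differently priced copies, if and only if its *occupancy hull* does not depend on the policy. We then classify the families of transition kernels on which every joint uncertainty set of kernels and costs yields gradient dominance. They are exactly those whose stationary distributions factor, up to normalization, into a policy term and a kernel term. For these families, the number of worst-case evaluations needed is logarithmic in the inverse accuracy. For every other family, constant accuracy on a system of $n$ connected copies requires $2^{\Omega(n)}$ evaluations if the uncertainty set is accessed only through them. As an application, robust rate control of a birth–death queue against any finite list of scenarios takes polynomial time under the average criterion, but is NP-hard for every fixed rational discount factor in $(0,1)$.

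## 1. Introduction

A robust Markov decision process (MDP) asks for a policy with the best worst-case performance over an *ambiguity set* of transition kernels. Dynamic programming applies when this set is rectangular, meaning that nature chooses the transitions of different states independently (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013). Steady-state models often violate this assumption. In a queue, for example, one unknown arrival rate affects every state.

Policy gradient methods offer a possible way around rectangularity. Wang et al. (2025) proposed Robust Projected Policy Gradient (RP2G) for robust average-reward MDPs (RAMDPs). They stated that it finds a near-optimal policy for every compact convex ambiguity set, using polynomially many calls to a worst-case evaluation oracle. Their proof of gradient dominance, however, treats only the case of a unique worst-case kernel. Kitamura et al. (2026) disproved the corresponding discounted statement using finite ambiguity sets. We show that convexity and fast mixing do not rescue it (Example 2.2 and Corollary 4.6).

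This leaves open which property, if not rectangularity, makes robust policy gradient work. We give three answers.

The first concerns a given ambiguity set. Averaging the steady-state flows of several kernels under a policy produces a new kernel, and we call the set of all such kernels the *occupancy hull*. If the hull does not depend on the policy, then gradient dominance holds for every cost and RP2G converges globally. Otherwise, once each action is offered in two copies, some cost creates a suboptimal local minimum (Theorems 3.4 and 3.5).

The second concerns a given class of dynamics, on which nature may couple transitions and costs arbitrarily. Gradient dominance holds for all such couplings exactly when the stationary distributions have a *product form*. We describe all such classes by an explicit normal form (Theorem 4.2). They include birth–death queues with controlled rates.

The third is that product form is also the boundary of tractability, for any algorithm. With product form, $O(SA\log(M/\epsilon))$ oracle calls suffice, where $M$ is the distribution mismatch coefficient, and finite scenario lists are solvable in polynomial time (Theorem 4.4). Without it, systems made of $n$ copies need exponentially many oracle calls. If the failure is witnessed by rational kernels, finite scenario lists are also NP-hard (Theorem 4.5).

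**Notation.** We write $\Delta^S$ for the probability simplex in $\mathbb R^S$, $e_s$ for the $s$-th unit vector, $\|\cdot\|$ for the Euclidean norm, and $[n]=\{1,\dots,n\}$.

### 1.1. Related Work

**Robust policy gradient.** The double-loop method was studied by Wang et al. (2023) under discounting and by Wang et al. (2025) under the average criterion. The closest work to ours is Kitamura et al. (2026). Besides their counterexample, they prove NP-hardness in settings where evaluation is easy. They give two sufficient conditions for dominance: a unique worst-case kernel, or the existence of a robust action-value function. They leave $s$-rectangular sets open. Our conditions are necessary as well as sufficient. Our oracle lower bound is unconditional, holds for convex sets, and applies to every class without product form.

**Non-rectangular ambiguity.** Worst-case evaluation is NP-hard in general (Wiesemann et al., 2013), and Li et al. (2023) give gradient-based algorithms for it. Tractable cases include factor models (Goyal & Grand-Clément, 2023) and pure reward uncertainty (Gadot et al., 2024). Grand-Clément et al. (2024) characterize the sets compatible with dynamic programming and show that they are equivalent to rectangular ones. The sets identified here need not be. Finite scenario lists are the multi-model MDPs of Steimle et al. (2021). Wang & Si (2026) study history-dependent policies, which can learn the kernel. We keep the stationary policy class on which policy gradient operates.

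**Techniques.** Product formulas for reversible chains are classical (Kelly, 1979), and their use in nominal MDPs appears in Cogill & Peng (2013) and Anantharam (2022). Our model-independent policy coordinates are analogous to the sequence form of von Stengel (1996). The sufficiency proof combines the mixture policies of Kakade & Langford (2002) with a fixed-point argument in the style of Fink (1964). Hiding a random subset is a standard way to prove oracle lower bounds (e.g., Svitkina & Fleischer, 2011).

## 2. Preliminaries

### 2.1. Average-Reward Markov Decision Processes

There are $S$ states and $A\ge2$ actions. A kernel is $p=(p_{sa})\in(\Delta^S)^{S\times A}$, and $p_s=(p_{sa})_a$. Costs are $c_{sas'}\in[0,1]$, and $\Pi=(\Delta^A)^S$ is the set of stationary policies.

**Assumption 2.1.** Every kernel under consideration is *ergodic*: it induces an irreducible aperiodic chain under each $\pi\in\Pi$.

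The stationary distribution $d^{\pi,p}$ is then positive and depends smoothly on $(\pi,p)$. The average cost is
$$J(\pi,p)=\sum_{s,a,s'}d^{\pi,p}_s\,\pi_{sa}\,p_{sas'}\,c_{sas'} .$$
An increasing affine change of the costs changes $J$ in the same way. We therefore use real-valued costs in constructions and rescale them afterwards.

### 2.2. Differential Value Functions

Let $v^{\pi,p}$ and $q^{\pi,p}$ be the differential state-value and action-value functions, and let $\mathrm{adv}^{\pi,p}_{sa}=q^{\pi,p}_{sa}-v^{\pi,p}_s$. Then $\langle\pi_s,\mathrm{adv}^{\pi,p}_s\rangle=0$, and
$$J(\pi',p)-J(\pi,p)=\sum_s d^{\pi',p}_s\,\langle\pi'_s,\mathrm{adv}^{\pi,p}_s\rangle. \tag{1}$$
Let $t_{\rm mix}$ bound the time needed to come within $\ell_1$-distance $1/4$ of stationarity, over all initial states, policies and kernels in the ambiguity set. For costs in $[0,1]$ we have $|\mathrm{adv}^{\pi,p}_{sa}|\le B:=12t_{\rm mix}$. Both facts are standard; see Lemmas B.3 and B.4 of Wang et al. (2025).

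We write $\nabla_\pi J(\pi,p)=(d^{\pi,p}_s\,\mathrm{adv}^{\pi,p}_{sa})_{s,a}$. This differs from $(d_sq_{sa})_{s,a}$ by a constant in each state, which does not affect projections onto $\Pi$. We set $L=B\sqrt A$ and $\ell=4B^2A$. By Lemma A.1, these are Lipschitz and smoothness constants of $J(\cdot,p)$.

### 2.3. Robust Average-Reward Markov Decision Processes

For a nonempty compact ambiguity set $\mathcal P$, define
$$\Psi(\pi)=\max_{p\in\mathcal P}J(\pi,p),\qquad \Psi^\star=\min_{\pi\in\Pi}\Psi(\pi),\qquad M=\max_{s,\ \pi,\pi'\in\Pi,\ p,p'\in\mathcal P}\frac{d^{\pi,p}_s}{d^{\pi',p'}_s}.$$
A policy is *$\epsilon$-optimal* if $\Psi(\pi)\le\Psi^\star+\epsilon$. A *$\delta$-oracle* takes $\pi$ and returns $p\in\mathcal P$ with $J(\pi,p)\ge\Psi(\pi)-\delta$. It is *exact* if $\delta=0$. RP2G obtains $p_t$ from a $\delta_t$-oracle at $\pi_t$ and updates
$$\pi_{t+1}=\mathrm{Proj}_\Pi\big(\pi_t-\alpha\nabla_\pi J(\pi_t,p_t)\big).$$

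Since $\Psi$ is $\ell$-weakly convex, the function $\Psi(\cdot)+\ell\|\cdot-\pi\|^2$ is strongly convex. Let $\hat\pi$ be its minimizer over $\Pi$. The minimum value is the Moreau envelope $\Psi_{1/2\ell}(\pi)$, whose gradient is $2\ell(\pi-\hat\pi)$. By *gradient dominance* we mean that, for all $\pi\in\Pi$,
$$\Psi(\pi)-\Psi^\star\le\Gamma\,\|\nabla\Psi_{1/2\ell}(\pi)\|,\qquad \Gamma:=M\sqrt{2S}+\frac{L}{2\ell}. \tag{2}$$
A local minimizer has $\hat\pi=\pi$, so (2) forces it to be global. The next example shows that no inequality of this form holds for all convex sets. It contradicts Theorem 3.4 of Wang et al. (2025).

**Example 2.2.** Take two states, two actions and an unknown $\theta\in[1/4,3/4]$. Action $a$ leads to state $a$ with probability $\theta$, and to the other state otherwise. Action 1 costs $9/16$. Action 2 costs $1$ if the state changes and $0$ otherwise. Always playing action 2 has worst-case cost $\max_\theta2\theta(1-\theta)=1/2$. Yet always playing action 1, at cost $9/16$, is a strict local minimizer.

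To see this, write $\theta=1/2+t/4$ and $y_s=\pi_{s2}$. The probabilities of leaving states 1 and 2 are $r_1=1/2-t(1-2y_1)/4$ and $r_2=1/2+t(1-2y_2)/4$. Hence
$$J-\frac9{16}=\frac{N(t)}{4(r_1+r_2)},\qquad N(t)=y_1\left(t-\tfrac14\right)r_2-y_2\left(t+\tfrac14\right)r_1 .$$
The average of $N(1)$ and $N(-1)$ is $(y_1+y_2)/8-y_1y_2$, which is positive when $0<y_1+y_2<1/2$.

## 3. Robust Policy Gradient for a Given Ambiguity Set

Section 3.1 defines the occupancy hull, and Section 3.2 shows that it determines gradient dominance. All remaining proofs are in the appendices.

### 3.1. The Occupancy Hull

Let $x(\pi,p)=(d^{\pi,p}_s\,p_{sas'})_{s,a,s'}$. For a nonnegative array $x$ with nonzero rows $x_{sa}$, let $[x]$ be the kernel obtained by normalizing each row.

**Definition 3.1.** Let $\mathcal X(\pi)=\mathrm{conv}\{x(\pi,p):p\in\mathcal P\}$. The *occupancy hull* of $\mathcal P$ under $\pi$ is $\mathcal H(\pi)=\{[x]:x\in\mathcal X(\pi)\}$. The set $\mathcal P$ is *hull-invariant* if $\mathcal H(\pi)$ is the same for all $\pi\in\Pi$.

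Thus $\mathcal H(\pi)$ consists of the kernels
$$\tilde p_{s}=\frac{\sum_i\lambda_i\,d^{\pi,p^i}_s\,p^i_{s}}{\sum_i\lambda_i\,d^{\pi,p^i}_s}, \tag{3}$$
where $\lambda$ is a probability vector on finitely many $p^i\in\mathcal P$. Against $\pi$, these additional kernels are of no use to nature.

**Lemma 3.2.** *The kernel $\tilde p$ in (3) is ergodic. It satisfies $d^{\pi,\tilde p}=\sum_i\lambda_id^{\pi,p^i}$ and $J(\pi,\tilde p)=\sum_i\lambda_iJ(\pi,p^i)\le\Psi(\pi)$.*

Hull-invariance implies that they are of no use against any other policy either. The following examples show that it can arise for quite different reasons.

**Proposition 3.3.**

1. *Every compact $s$-rectangular set $\prod_s\mathcal P_s$ is hull-invariant, with hull $\prod_s\mathrm{conv}\,\mathcal P_s$.*
2. *If $d^{\pi,p}$ is proportional to $(f_s(\pi)g_s(p))_s$ on $\Pi\times\mathcal P$ for positive functions $f_s,g_s$, then $\mathcal P$ is hull-invariant.*
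3. *A pair $\{p,p'\}$ is hull-invariant if and only if the vector $(d^{\pi,p'}_s/d^{\pi,p}_s)_{s:\,p_s\ne p'_s}$ is independent of $\pi$ up to scaling.*

The hull of a pair is a curve. A hull-invariant set can therefore have a much smaller hull than its rectangular extension does.

### 3.2. Global Convergence Analysis

Let $\Pi_\eta(\pi)=(1-\eta)\pi+\eta\Pi$. The key property is the *descent inequality*
$$\min_{y\in\Pi_\eta(\pi)}\Psi(y)-\Psi^\star\le\Big(1-\frac\eta M\Big)\big(\Psi(\pi)-\Psi^\star\big)\qquad\text{for all }\pi\in\Pi,\ \eta\in(0,1]. \tag{4}$$

For the converse, we allow actions with the same dynamics but different costs. The *doubled problem* has actions $(a,0)$ and $(a,1)$, both with transition law $p_{sa}$. Doubling does not change $M$, $t_{\rm mix}$ or hull-invariance.

**Theorem 3.4.** *For a compact set $\mathcal P$ of ergodic kernels, the following are equivalent.*

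- *(a) $\mathcal P$ is hull-invariant.*
- *(b) The descent inequality (4) holds for every cost in the doubled problem.*
- *(c) Gradient dominance (2) holds for every cost in the doubled problem.*
- *(d) For every cost in the doubled problem, every local minimizer of $\Psi$ is global.*

*Under (a), properties (b)–(d) also hold without doubling, and $\Psi^\star=\max_{p\in\mathcal H}\min_{\pi}J(\pi,p)$ for the common hull $\mathcal H$.*

The difficulty in proving sufficiency is that different worst-case kernels may recommend different policy changes. A fixed-point argument merges them into one kernel of the hull. Invariance makes the cost under that kernel a lower bound on $\Psi$ at every policy. For necessity, we take a kernel that lies in one hull but not in another, and turn a separating hyperplane into a cost.

**Theorem 3.5.** *Suppose that (2) holds, as it does when $\mathcal P$ is hull-invariant. Run RP2G for $T$ steps with $\alpha=1/(L\sqrt{\ell T})$. Then*
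$$\frac1T\sum_{t<T}\big(\Psi(\pi_t)-\Psi^\star\big)\le\Gamma\left(8L\sqrt{\frac\ell T}+\frac{8\ell}{T}\sum_{t<T}\delta_t\right)^{1/2}.$$
*In particular, with summable tolerances, one of the first $O(\epsilon^{-4})$ iterates is $\epsilon$-optimal.*

*Remark 3.6.* A discounted problem with a positive initial distribution $\mu$ is, after normalization, the average-cost problem for the restart kernels $\gamma p_{sa}+(1-\gamma)\mu$. Expected one-step costs remain affine in these kernels. Both theorems therefore apply to discounted problems, including the $s$-rectangular case.

## 4. Arbitrary Uncertainty Within a Model Class

We now fix only the kind of system, described by a nonempty class $\mathcal M$ of ergodic kernels, and let the uncertainty be arbitrary. A *model* is a pair $u=(p,c)$ with $c\in[0,1]^{S\times A}$, and $J(\pi,u)=\sum_{s,a}d^{\pi,p}_s\pi_{sa}c_{sa}$. An *uncertainty set over $\mathcal M$* is a nonempty compact set $\mathcal U$ of models whose kernels lie in $\mathcal M$. We define $\Psi$, $M$, $t_{\rm mix}$ and oracles as before, with oracles returning a full model.

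Every ambiguity set $\mathcal P\subseteq\mathcal M$ is a special case, with $c_{sa}=\sum_{s'}p_{sas'}c_{sas'}$. Conversely, uncertain costs can be encoded as uncertain transitions by tripling the number of states (Lemma A.2).

### 4.1. General Properties

**Definition 4.1.** The class $\mathcal M$ has *product form* if there are positive functions $f_s,g_s$ such that $d^{\pi,p}$ is proportional to $(f_s(\pi)g_s(p))_s$ for all $\pi\in\Pi$ and $p\in\mathcal M$.

The factors separate the policy from the kernel. They do not refer to stations of a network.

**Theorem 4.2.** *Let $\mathcal M$ be a class of ergodic kernels and fix $p^0\in\mathcal M$. The following are equivalent.*

- *(a) $\mathcal M$ has product form.*
- *(b) For each $p\in\mathcal M$ there are $g_1,\dots,g_S>0$ and an invertible linear map $\Lambda$ on the zero-sum vectors of $\mathbb R^S$ such that*
$$g_s\,(p_{sa}-e_s)=\Lambda(p^0_{sa}-e_s)\qquad\text{for all }s,a.$$
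- *(c) Every uncertainty set over $\mathcal M$ satisfies (4), and hence (2) and the conclusion of Theorem 3.5.*
- *(d) No two-element uncertainty set over $\mathcal M$ has a suboptimal strict local minimizer.*

*If $\mathcal M$ is convex, these are also equivalent to:*

- *(e) No uncertainty set over $\mathcal M$ that is a line segment has a suboptimal strict local minimizer.*

By (b), nature may change the speed of each state and apply one common linear map to all drifts. This still leaves nature considerable freedom. Suppose $p^0$ is positive, and replace the transition matrix $(p^0_{s1})_s$ of action 1 by any nearby stochastic matrix $P'$. Let $d$ and $d'$ be the two stationary distributions. Put $g_s=d'_s/d_s$ and define $\Lambda(p^0_{s1}-e_s)=g_s(P'_s-e_s)$. This is consistent because the only linear relation on either side has coefficients proportional to $d$. Then (b) determines the other actions. So every positive kernel lies in a product-form class of dimension $S(S-1)$.

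**Example 4.3** (Birth–death queues). Let $p_{s,a,s+1}=\lambda_s\alpha_{sa}$ for $s<S$ and $p_{s,a,s-1}=\mu_s\beta_{sa}$ for $s>1$, with positive remaining probability of staying. The known factors $\alpha_{sa},\beta_{sa}>0$ describe admission, pricing or service effort. The base rates $\lambda_s,\mu_s>0$ are uncertain. Detailed balance gives
$$\frac{d_{s+1}}{d_s}=\frac{\lambda_s}{\mu_{s+1}}\cdot\frac{\sum_a\pi_{sa}\alpha_{sa}}{\sum_a\pi_{s+1,a}\beta_{s+1,a}},$$
so this class has product form.

### 4.2. Classes With Product Form

Under product form, all models become linear-fractional in a single set of policy coordinates. This allows a much faster method than RP2G.

**Theorem 4.4.** *Let $\mathcal M$ have product form, let $\mathcal U$ be any uncertainty set over $\mathcal M$, and let $\epsilon\in(0,1)$.*

1. *Given $M$ and one kernel of $\mathcal M$, an $\epsilon$-optimal policy can be found with $\lceil3S(A-1)\ln(2M/\epsilon)\rceil$ calls to an $\epsilon/2$-oracle.*
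2. *If $\mathcal U$ is an explicit finite list of rational models, an $\epsilon$-optimal policy can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

### 4.3. Classes Without Product Form

To obtain instances of growing size, we define the *replicated class* $\mathcal M^{[n]}$. It has a hub state and $n$ copies of the state space, and copy $i$ uses any kernel $p^i\in\mathcal M$.

- In copy $i$, the chain follows $p^i$ with probability $1/2$. Otherwise it stays put, except that from state 1 it moves to the hub.
- At the hub, under every action, it stays with probability $1/2$. Otherwise it enters state 1 of a uniformly random copy.

Write $\pi^i$ for the policy in copy $i$. The balance equations show that the stationary distribution is proportional to
$$n\ \text{ at the hub},\qquad d^{\pi^i,p^i}_s\big/d^{\pi^i,p^i}_1\ \text{ at state } s\text{ of copy }i. \tag{5}$$
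Replication therefore preserves product form, and Theorem 4.4 then applies to $\mathcal M^{[n]}$. In every other case the problem is intractable.

**Theorem 4.5.** *Let $\mathcal M$ be a class of ergodic kernels without product form. There are constants $\epsilon_0,c_0,c_1>0$, depending only on $\mathcal M$, with the following properties.*

1. *Let $n$ be large. Suppose that a randomized algorithm accesses $\mathcal U$ only through an exact oracle. If it returns an $\epsilon_0$-optimal policy with probability at least $1/2$, for every $\mathcal U$ over $\mathcal M^{[n]}$ and every such oracle, then it makes at least $2^{c_0n}$ calls in the worst case. The hard sets have $t_{\rm mix}$ and $M$ bounded independently of $n$. They are convex if $\mathcal M$ is convex.*
2. *Suppose that some two rational kernels of $\mathcal M$ already violate product form. Then finding a $(c_1/n^2)$-optimal policy for an explicit finite list of models over $\mathcal M^{[n]}$ is NP-hard.*

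The first consequence rules out the polynomial bound in Theorem 3.5 of Wang et al. (2025), for RP2G and for any other oracle method.

**Corollary 4.6.** *There are ergodic RAMDPs with $S$ states, two actions, fixed known costs, compact convex ambiguity sets and $t_{\rm mix},M=O(1)$ with the following property. Any algorithm that accesses the ambiguity set only through an exact oracle needs $2^{\Omega(S)}$ calls to reach a certain constant accuracy with probability $1/2$.*

The second consequence separates the average and discounted criteria.

**Corollary 4.7.** *Consider the queues of Example 4.3 with an explicit finite list of rational scenarios $(\lambda,\mu,c)$. Under the average criterion, an $\epsilon$-optimal stationary policy can be computed in time polynomial in the input length and $\log(1/\epsilon)$. For every fixed rational discount factor $\gamma\in(0,1)$ and the uniform initial distribution, the same task is NP-hard at inverse-polynomial accuracy.*

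## 5. Conclusion

For ergodic RAMDPs with stationary policies, hull-invariance characterizes the ambiguity sets that give gradient dominance for all costs on the doubled action set. Product form characterizes the model classes that tolerate arbitrary joint uncertainty in transitions and costs. After replication, it also separates polynomial from exponential oracle complexity. These results concern policy optimization, and the worst-case evaluation problem may remain hard. We do not know whether doubling can be removed from the necessity part of Theorem 3.4, or how hard it is to test hull-invariance.

## A. Auxiliary Lemmas

We use four published results.

- **Kakutani (1941).** A correspondence from a nonempty compact convex subset of $\mathbb R^N$ to itself, with closed graph and nonempty convex values, has a fixed point.
- **Grünbaum (1960).** A half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
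- **Puterman (1994, Section 8.8).** For an ergodic kernel, the vertices of the polytope of stationary state-action distributions come from deterministic policies.
- **Bellare et al. (1993).** Approximating minimum set cover, equivalently minimum hitting set, within any constant factor is NP-hard.

**Lemma A.1.** *For each kernel or model, $J$ is $L$-Lipschitz in $\pi$, $\|\nabla_\pi J\|\le L$, and*
$$|J(\pi')-J(\pi)-\langle\nabla_\pi J(\pi),\pi'-\pi\rangle|\le\tfrac\ell2\|\pi'-\pi\|^2 .$$
*Hence $\Psi$ is $L$-Lipschitz and $\ell$-weakly convex.*

*Proof.* Let $r=\max_s\|\pi'_s-\pi_s\|_1\le\sqrt A\,\|\pi'-\pi\|$. By (1), $|J(\pi')-J(\pi)|\le Br$. Applying this to indicator costs of sets of states gives $\|d^{\pi'}-d^{\pi}\|_1\le2Br$. By (1) again, the remainder equals $\sum_s(d^{\pi'}_s-d^\pi_s)\langle\pi'_s-\pi_s,\mathrm{adv}^\pi_s\rangle$, which is at most $2B^2r^2$ in absolute value. Also $\|\nabla_\pi J\|^2\le AB^2\sum_sd_s^2\le L^2$. Lipschitz continuity and weak convexity pass to the maximum. ∎

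**Lemma A.2.** *For every uncertainty set $\mathcal U$ there is an ergodic RAMDP with $3S$ states and fixed costs whose ambiguity set is an injective affine image of $\mathcal U$. Its objective is $1/12+J/6$, and its mismatch coefficient is at most $3M$.*

*Proof.* Add states $s^+$ and $s^-$ that return to $s$ under every action. Let $\theta_{sa}=1/4+c_{sa}/2$. From $(s,a)$, follow $p_{sa}$ with probability $1/2$, go to $s^+$ with probability $\theta_{sa}/2$, and go to $s^-$ otherwise. Charge $1$ in the states $s^+$ and $0$ elsewhere.

With $\theta_s=\sum_a\pi_{sa}\theta_{sa}\in[1/4,3/4]$, the stationary masses of $s$, $s^+$ and $s^-$ are $2d_s/3$, $d_s\theta_s/3$ and $d_s(1-\theta_s)/3$. The claims follow. ∎

## B. Omitted Proofs in Section 3

*Proof of Lemma 3.2.* The support of $\tilde p$ contains that of each $p^i$ with $\lambda_i>0$, so $\tilde p$ is ergodic. Put $\tilde d=\sum_i\lambda_id^{\pi,p^i}$. Then $\tilde d_s\tilde p_{sas'}=\sum_i\lambda_id^{\pi,p^i}_sp^i_{sas'}$. Multiplying by $\pi_{sa}$ and summing over $s,a$ shows that $\tilde d$ is stationary. Multiplying by $\pi_{sa}c_{sas'}$ and summing over all indices gives the formula for $J$. ∎

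*Proof of Proposition 3.3.* (1) Formula (3) gives $\mathcal H(\pi)\subseteq\prod_s\mathrm{conv}\,\mathcal P_s$. By Lemma 3.2, $x(\pi,\tilde p)\in\mathcal X(\pi)$ for every $\tilde p\in\mathcal H(\pi)$. So $\mathcal H(\pi)$ is closed under the operation (3). Applied to two kernels that differ in only one state, this operation produces the whole segment between them. Convexifying one state at a time gives the reverse inclusion.

(2) In (3), the factor $f_s(\pi)$ cancels, and the normalizing constants can be absorbed into $\lambda$.

(3) The hull consists of the kernels $\tilde p_s=(1-\theta_s)p_s+\theta_sp'_s$ with $\theta_s/(1-\theta_s)=t\,d^{\pi,p'}_s/d^{\pi,p}_s$ and $t\in[0,\infty]$. This curve determines, and is determined by, the stated vector up to scaling. ∎

*Proof of Theorem 3.4.* The first three implications work with or without doubling.

**(a) ⇒ (b).** Fix $\pi$ and $\eta$, and abbreviate $\Pi_\eta=\Pi_\eta(\pi)$. Let
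$$\mathcal Y=\mathrm{conv}\{x(\pi',p):\pi'\in\Pi,\ p\in\mathcal P\}.$$
This set is compact and convex, and $x\mapsto[x]$ is continuous on it. Each such $[x]$ is ergodic, since its support contains that of a kernel in $\mathcal P$. On $\Pi_\eta\times\mathcal Y$, define
$$\Phi(y,x)=\operatorname*{arg\,min}_{y'\in\Pi_\eta}J(y',[x])\ \times\ \mathrm{conv}\{x(y,p):p\in\mathcal P,\ J(y,p)=\Psi(y)\}.$$
Both factors are nonempty. They have closed graphs by continuity and compactness, together with Carathéodory's theorem for the second.

The first factor is also convex. Indeed, let $y^\circ$ be a minimizer. Since $\Pi_\eta$ is a product over states, we may change $y^\circ$ in a single state. Then (1) shows that $\langle y'_s,\mathrm{adv}^{y^\circ,[x]}_s\rangle\ge0$ for all $y'\in\Pi_\eta$ and all $s$. By (1) again, $y'$ is a minimizer exactly when all these linear expressions vanish.

Kakutani's theorem gives a fixed point $(y,x)$. Put $\tilde p=[x]\in\mathcal H(y)$. By Lemma 3.2,
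$$\Psi(y)=J(y,\tilde p)=\min_{y'\in\Pi_\eta}J(y',\tilde p). \tag{6}$$
By invariance, $\tilde p\in\mathcal H(\pi')$ for every $\pi'$. Lemma 3.2 then gives, for all $\pi',\pi''$ and $s$,
$$J(\pi',\tilde p)\le\Psi(\pi'),\qquad d^{\pi',\tilde p}_s\le M\,d^{\pi'',\tilde p}_s. \tag{7}$$

Let $m_s=\max_a(-\mathrm{adv}^{\pi,\tilde p}_{sa})\ge0$, and let $\pi^+$ choose maximizing actions. Set $y^+=(1-\eta)\pi+\eta\pi^+$, and let $\pi^\star$ minimize $\Psi$. By (1) and (7),
$$J(\pi,\tilde p)-J(y^+,\tilde p)=\eta\sum_sd^{y^+,\tilde p}_sm_s\ge\frac\eta M\sum_sd^{\pi^\star,\tilde p}_sm_s\ge\frac\eta M\big(J(\pi,\tilde p)-J(\pi^\star,\tilde p)\big).$$
Combining this with (6) and (7) yields
$$\Psi(y)\le J(y^+,\tilde p)\le\Big(1-\frac\eta M\Big)\Psi(\pi)+\frac\eta M\Psi^\star,$$
which is (4).

For $\eta=1$, (6) gives $\min_{\pi'}J(\pi',\tilde p)\ge\Psi^\star$. The reverse inequality holds for every kernel in $\mathcal H$ by Lemma 3.2. This proves the max-min formula.

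**(b) ⇒ (c).** Let $r=\|\hat\pi-\pi\|$. Apply (4) at $\hat\pi$ to obtain $y\in\Pi_\eta(\hat\pi)$, and note that $\|y-\hat\pi\|\le\eta\sqrt{2S}$. By the minimality of $\hat\pi$,
$$\frac\eta M\big(\Psi(\hat\pi)-\Psi^\star\big)\le\Psi(\hat\pi)-\Psi(y)\le\ell\big(\|y-\pi\|^2-r^2\big)\le2\ell r\eta\sqrt{2S}+2\ell S\eta^2.$$
Divide by $\eta$ and let $\eta\to0$. Adding $\Psi(\pi)-\Psi(\hat\pi)\le Lr$ gives (2).

**(c) ⇒ (d).** This was observed in Section 2.3.

**(d) ⇒ (a).** Suppose that $\tilde p\in\mathcal H(\pi^0)\setminus\mathcal H(\pi^1)$. Represent $\tilde p$ by (3) at $\pi^0$, with weights $\lambda_i$ and kernels $p^i$. The closed convex cone
$$\mathcal C=\{(t_{sa}\tilde p_{sa})_{s,a}:t_{sa}\ge0\}$$
is disjoint from the compact convex set $\mathcal X(\pi^1)$. By strict separation, there is an array $w$ with
$$\langle w_{sa},\tilde p_{sa}\rangle\ge0\ \text{ for all }s,a,\qquad \max_{p\in\mathcal P}\langle w,x(\pi^1,p)\rangle<0.$$
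Add a small positive constant to all entries of $w$, so that the first inequalities become strict. Then perturb $\pi^1$ so that all its entries are positive. If both changes are small, the second inequality is preserved.

In the doubled problem, set $c_{s(a,0)s'}=0$ and $c_{s(a,1)s'}=w_{sas'}/\pi^1_{sa}$. Playing $\pi^1$ on the copies $(a,1)$ gives $\Psi<0$. Playing $\pi^0$ on the copies $(a,0)$ gives $\Psi=0$.

For any doubled policy $\pi$ with marginal $\bar\pi$ on the original actions,
$$\Psi(\pi)\ge\sum_i\lambda_iJ(\pi,p^i)=\sum_{s,a}\frac{\pi_{s(a,1)}}{\pi^1_{sa}}\Big\langle w_{sa},\sum_i\lambda_id^{\bar\pi,p^i}_sp^i_{sa}\Big\rangle.$$
At $\bar\pi=\pi^0$, each inner product is a positive multiple of $\langle w_{sa},\tilde p_{sa}\rangle>0$. All of them stay positive nearby. So $\Psi\ge0$ near the policy of value $0$, which is therefore a suboptimal local minimizer. ∎

*Proof of Theorem 3.5.* We follow the envelope argument of Davis & Drusvyatskiy (2019), as do Wang et al. (2025). Let $E_t=\Psi_{1/2\ell}(\pi_t)\in[0,1]$, $r_t=\|\hat\pi_t-\pi_t\|$ and $\xi_t=\nabla_\pi J(\pi_t,p_t)$. Since projection is nonexpansive,
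$$E_{t+1}\le\Psi(\hat\pi_t)+\ell\|\pi_t-\alpha\xi_t-\hat\pi_t\|^2\le E_t+2\ell\alpha\langle\xi_t,\hat\pi_t-\pi_t\rangle+\ell\alpha^2L^2.$$
By Lemma A.1 and the inequality $\Psi(\hat\pi_t)+\ell r_t^2\le\Psi(\pi_t)$,
$$\langle\xi_t,\hat\pi_t-\pi_t\rangle\le\Psi(\hat\pi_t)-\Psi(\pi_t)+\delta_t+\tfrac\ell2r_t^2\le\delta_t-\tfrac\ell2r_t^2.$$
Sum over $t$ and use $T\ell\alpha^2L^2=1$. This gives $\ell^2\alpha\sum_tr_t^2\le2+2\ell\alpha\sum_t\delta_t$, that is,
$$\frac1T\sum_t(2\ell r_t)^2\le8L\sqrt{\ell/T}+\frac{8\ell}T\sum_t\delta_t.$$
Now apply (2) and the Cauchy–Schwarz inequality. ∎

The last proof and the implication (b) ⇒ (c) use only Lemma A.1. They therefore also hold for uncertainty sets of models.

## C. Omitted Proofs in Section 4

### C.1. Common Policy Coordinates

For an ergodic kernel $p$, let $Q_pz=\sum_{s,a}z_{sa}(p_{sa}-e_s)$. By irreducibility, $Q_p$ maps $\mathbb R^{S\times A}$ onto the zero-sum vectors. The nonzero nonnegative elements of $\ker Q_p$ are exactly the positive multiples of the vectors $(d^{\pi,p}_s\pi_{sa})_{s,a}$. They span $\ker Q_p$, because one of them is strictly positive.

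Fix $p^0\in\mathcal M$, and let
$$\mathcal Z=\Big\{z\ge0:\ Q_{p^0}z=0,\ \sum_{s,a}z_{sa}=1\Big\},\qquad z_s=\sum_az_{sa}.$$
This polytope has dimension $S(A-1)$. We identify it with $\Pi$ through $\pi_{sa}=z_{sa}/z_s$.

Product form is equivalent to the following statement: for each $p\in\mathcal M$ there is $g=g(p)>0$ such that $d^{z,p}$ is proportional to $(g_sz_s)_s$ for all $z\in\mathcal Z$. In that case, for $u=(p,c)$,
$$d^{z,p}_s=\frac{g_sz_s}{D_p(z)},\qquad J(z,u)=\frac{\sum_{s,a}g_sz_{sa}c_{sa}}{D_p(z)},\qquad D_p(z):=\sum_sg_sz_s. \tag{8}$$
Consequently, for $y=(1-t)z+tz'$,
$$J(y,u)=(1-\beta)J(z,u)+\beta J(z',u),\qquad \beta=\frac{tD_p(z')}{D_p(y)}. \tag{9}$$

### C.2. Constructing a Local Minimum

Given a deterministic policy $\pi^0$, call the actions that it does not use *deviations*. Let $y_s(\pi)$ be the probability that $\pi$ deviates at $s$, and let $\sigma(\pi)=\max_sy_s(\pi)$.

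**Lemma C.1.** *Suppose that $\mathcal M$ does not have product form. There are a deterministic policy $\pi^0$, a policy $\pi^1$, constants $\kappa>0$ and $\rho\in(0,1)$, and a two-element set $\mathcal U_0\subseteq\mathcal M\times\mathbb R^{S\times A}$ with the following properties. Only deviations have nonzero cost, and the robust objective $\Psi_0$ satisfies*
$$\Psi_0(\pi)\ge\kappa\,\sigma(\pi)\ \text{ whenever }\sigma(\pi)\le\rho,\qquad \Psi_0(\pi^1)<0=\Psi_0(\pi^0).$$
*The set $\mathcal U_0$ can be chosen rational if two rational kernels violate product form. If $\mathcal M$ is convex, $\mathcal U_0$ can instead be chosen to be a line segment.*

*Proof.* There are $p,p'\in\mathcal M$ such that the direction of the vector $R(\pi)=(d^{\pi,p'}_s/d^{\pi,p}_s)_s$ depends on $\pi$.

**Two elements.** Fix any deterministic $\pi^0$. By continuity, there is a rational policy $\pi^1$ with positive entries such that $R(\pi^1)$ is not proportional to $R(\pi^0)$. Put
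$$r_s(\pi)=d^{\pi,p}_s/d^{\pi^0,p}_s,\qquad r'_s(\pi)=d^{\pi,p'}_s/d^{\pi^0,p'}_s.$$
The vectors $r(\pi^1)$ and $r'(\pi^1)$ are linearly independent, and all $y_s(\pi^1)$ are positive. So there is $h\in\mathbb R^S$ with
$$\sum_sy_s(\pi^1)r_s(\pi^1)h_s=-1,\qquad\sum_sy_s(\pi^1)r'_s(\pi^1)h_s=1.$$
It can be chosen rational if $p$ and $p'$ are rational.

Let $u$ have kernel $p$ and deviation cost $1/2+h_s/d^{\pi^0,p}_s$ at $s$. Let $u'$ have kernel $p'$ and deviation cost $1/2-h_s/d^{\pi^0,p'}_s$. Both models give $\pi^1$ cost at most $-1/2$. Moreover,
$$J(\pi,u)+J(\pi,u')=\sum_sy_s(\pi)\Big[\big(r_s(\pi)-r'_s(\pi)\big)h_s+\tfrac12\big(d^{\pi,p}_s+d^{\pi,p'}_s\big)\Big].$$
Each bracket is positive at $\pi^0$, and hence bounded away from zero nearby. This gives $\kappa$ and $\rho$.

**A segment.** We first note that $R$ has different directions at two *deterministic* policies. Otherwise, let $g$ be the common direction and define $\mathcal Z$ using $p^0=p$. The linear identity $Q_{p'}(g_sz_{sa})_{s,a}=0$ would hold at every vertex of $\mathcal Z$, and so on all of $\mathcal Z$. Then $R(\pi)$ would be proportional to $g$ for every $\pi$.

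Let $p_t=(1-t)p+tp'$. Since $\log R_s(\pi)=\int_0^1\partial_t\log d^{\pi,p_t}_s\,dt$, there is $t_0\in(0,1)$ at which the vectors
$$\varphi^\pi=\big(\partial_t\log d^{\pi,p_t}_s\big|_{t=t_0}\big)_s$$
of these two deterministic policies differ by a nonconstant vector. Subtract the mean from each, and call the results $h\ne h'$, labeled so that $\|h\|\ge\|h'\|$. Let $\pi^0$ be the policy corresponding to $h$. Then
$$\langle h,\varphi^{\pi^0}\rangle=\|h\|^2>0,\qquad\langle h,h-h'\rangle\ge\tfrac12\|h-h'\|^2>0.$$
We can therefore choose $\pi^1$ with positive entries, close to the other deterministic policy, and a number $\xi$ such that
$$0<\xi<\min\big\{\langle h,\varphi^{\pi^0}\rangle,\ \langle h,\varphi^{\pi^0}-\varphi^{\pi^1}\rangle\big\}. \tag{10}$$

Write $d^\pi=d^{\pi,p_{t_0}}$ and $b_s=h_s/(y_s(\pi^1)d^{\pi^1}_s)$. For small $\nu>0$ and $\tau\in[-1,1]$, let $u_\tau$ have kernel $p_{t_0+\nu\tau}$ and deviation cost $\tau b_s+\nu(\xi-\varphi^{\pi^0}_sb_s)$ at $s$. These models form a segment. Taylor expansion gives, uniformly in $\pi$ and $\tau$,
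$$J(\pi,u_\tau)=\sum_sy_s(\pi)d^\pi_s\Big[\tau b_s+\nu\big(\xi+(\tau^2\varphi^\pi_s-\varphi^{\pi^0}_s)b_s\big)+O(\nu^2)\Big]. \tag{11}$$

At $\pi^1$, the first terms sum to $\tau\sum_sh_s=0$. Hence
$$J(\pi^1,u_\tau)\le\nu\Big[\xi-\tau^2\langle h,\varphi^{\pi^0}-\varphi^{\pi^1}\rangle-(1-\tau^2)\langle h,\varphi^{\pi^0}\rangle\Big]+O(\nu^2).$$
By (10), this is negative for all $\tau$ once $\nu$ is small.

Finally, average (11) over $\tau=\pm1$. The bracket becomes $\nu\big(\xi+(\varphi^\pi_s-\varphi^{\pi^0}_s)b_s\big)+O(\nu^2)$. This is at least $\nu\xi/2$ when $\pi$ is near $\pi^0$ and $\nu$ is small. Fixing such a $\nu$ gives $\kappa$ and $\rho$. ∎

### C.3. The Classification and the Algorithms

*Proof of Theorem 4.2.* **(a) ⇔ (b).** Let $G$ multiply coordinate $(s,a)$ by $g_s$. This does not change the policy represented by a nonnegative vector. By Section C.1, product form thus means that for each $p$ there is $g>0$ with $\ker Q_{p^0}\subseteq\ker(Q_pG)$. Both maps are onto the zero-sum vectors. So this inclusion is equivalent to $Q_pG=\Lambda Q_{p^0}$ with $\Lambda$ invertible, which is (b).

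**(a) ⇒ (c).** Let $z$ represent $\pi$, and let $z^\star$ represent an optimal policy $\pi^\star$. The point $y=(1-t)z+tz^\star$ represents the policy with rows $(1-\theta_s)\pi_s+\theta_s\pi^\star_s$, where $\theta_s=tz^\star_s/y_s$. By continuity, choose $t\in(0,1]$ with $\max_s\theta_s=\eta$. This policy lies in $\Pi_\eta(\pi)$.

For every model, the weight $\beta$ in (9) satisfies $\beta/\theta_s=d^{y,p}_s/d^{z^\star,p}_s\ge1/M$ for all $s$. Hence $\beta\ge\eta/M$, and
$$J(y,u)\le(1-\beta)\Psi(\pi)+\beta\Psi^\star\le\Psi(\pi)-\frac\eta M\big(\Psi(\pi)-\Psi^\star\big).$$
Maximizing over $u$ proves (4).

Property (c) implies (d) and (e). By Lemma C.1, (d) implies (a), and so does (e) when $\mathcal M$ is convex. ∎

*Proof of Theorem 4.4.* (1) We use the classical center-of-gravity method in the affine hull of $\mathcal Z$. Start from $K_0=\mathcal Z$. Query the centroid $z^t$ of $K_t$, receive $u_t$, and set
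$$K_{t+1}=\{z\in K_t:J(z,u_t)\le J(z^t,u_t)\}.$$
Return the query with the smallest value of $J(z^t,u_t)$. It suffices to show that this value is at most $\Psi^\star+\epsilon/2$.

If some $J(\cdot,u_t)$ is constant, its value is at most $\Psi^\star$, and we are done. Otherwise, by (8), each step cuts with a half-space through the centroid. Put $\theta=\epsilon/(2M)$ and $N=S(A-1)$. By Grünbaum's theorem, after the stated number of steps the remaining volume is less than $\theta^N\mathrm{vol}(\mathcal Z)$.

Hence some point $y=(1-\theta)z^\star+\theta z$ with $z\in\mathcal Z$ has been removed, say at step $t$. Then $J(z^t,u_t)<J(y,u_t)\le\Psi(y)$. Choose a state with $y_s\ge z_s$. By (8), every model in $\mathcal U$ satisfies
$$D_p(z)/D_p(y)\le d^{y,p}_s/d^{z,p}_s\le M.$$
Now (9) gives $\Psi(y)\le\Psi^\star+\theta M=\Psi^\star+\epsilon/2$.

(2) Take $p^0$ from the list. Compute $g_s(p)=d^{\pi,p}_s/d^{\pi,p^0}_s$ using any fixed deterministic $\pi$. By (8), $\Psi(z)\le\zeta$ holds exactly when
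$$\sum_{s,a}g_s(p)\,z_{sa}\,(c_{sa}-\zeta)\le0\qquad\text{for every }(p,c)\in\mathcal U.$$
This is a linear feasibility problem of polynomial size over $\mathcal Z$. Bisect on $\zeta\in[0,1]$. ∎

### C.4. The Lower Bounds

*Proof of Theorem 4.5.* Take $\mathcal U_0$ from Lemma C.1. Use the segment in part 1 if $\mathcal M$ is convex, and the rational two-element set in part 2.

**Common setup.** Let copy $i$ use a model $u_i\in\mathcal U_0$, and let the hub have cost zero. By (5), the average cost is $\sum_iw_iJ(\pi^i,u_i)$, where $w_i$ is the stationary mass of copy $i$. Let $\sigma_i=\sigma(\pi^i)$, and let $F_i$ be the stationary frequency of deviations in copy $i$.

Let $d_{\min}>0$ be the smallest stationary probability over all policies and all kernels of $\mathcal U_0$. Fix a positive rational $\omega\le d_{\min}^2/2$, and decrease $\rho$ so that it is rational. Formula (5) gives
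$$w_i\ge\frac\omega n,\qquad\frac{\omega\sigma_i}n\le F_i\le\frac{\sigma_i}{\omega n}. \tag{12}$$

For $0<m\le k\le n$ and $E\subseteq[n]$, define the *tests*
$$\chi_0=\sum_{i}F_i-\frac k{\omega n},\qquad\chi_E=\frac{\omega\rho m}n-\sum_{i\in E}F_i.$$
Each test is the average cost of a cost vector bounded independently of $n$: a constant everywhere, plus or minus $1$ on the relevant deviations.

Let $C=\lceil2/(\omega^2\rho)\rceil$ and $O(\pi)=\{i:\sigma_i>\rho\}$. By (12), the following two facts hold for every choice of kernels from $\mathcal U_0$.

- **(T1)** Suppose that $|I|\le k$, that $\sigma_i\ge\rho$ on $I$, and that $\sigma_i=0$ outside $I$. Then $\chi_0\le0$, and $\chi_E\le0$ whenever $|E\cap I|\ge m$.
- **(T2)** If $|O(\pi)|>Ck$, then $\chi_0\ge k/(\omega n)\ge\omega\rho m/n$.

To avoid confusion with the policies of the copies, write $\pi^{\rm off}$ and $\pi^{\rm on}$ for the policies $\pi^0$ and $\pi^1$ of Lemma C.1.

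**Part 1.** Add a constant $\theta\ge0$ to all deviation costs in $\mathcal U_0$. The quantity $\min_{\sigma(\pi)\ge\rho}\Psi_0(\pi)$ is continuous in $\theta$, negative at $\theta=0$, and unbounded above. Choose $\theta$ to make it zero, and replace $\pi^{\rm on}$ by a minimizer. Now
$$\Psi_0\ge0\text{ everywhere},\qquad\Psi_0\ge\kappa\sigma\text{ on }\{\sigma\le\rho\},\qquad\Psi_0(\pi^{\rm off})=\Psi_0(\pi^{\rm on})=0,\qquad\sigma(\pi^{\rm on})\ge\rho.$$

Let $k=\lfloor n/(16C)\rfloor$, $m=k/2$ and $\eta=\kappa\omega^2$. For a family $\mathcal E$ of subsets of $[n]$, define $\mathcal U(\mathcal E)$ as follows. Nature chooses $u_1,\dots,u_n\in\mathcal U_0$. It then adds to the costs $\eta$ times a convex combination of the cost vectors of $\chi_0$ and of $\chi_E$, $E\in\mathcal E$. This set is compact, and it is convex when $\mathcal U_0$ is convex. Its objective is
$$\Psi_{\mathcal E}(\pi)=\max_{u_1,\dots,u_n\in\mathcal U_0}\ \max_{\chi\in\{\chi_0\}\cup\{\chi_E:E\in\mathcal E\}}\Big(\sum_iw_iJ(\pi^i,u_i)+\eta\chi\Big).$$

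Let $\mathcal E_0$ consist of the complements of all subsets of size $Ck$. We claim that
$$\Psi_{\mathcal E_0}(\pi)\ge\eta\omega\rho m/n\qquad\text{for every }\pi. \tag{13}$$
Choose each $u_i$ to maximize $J(\pi^i,\cdot)$, so that all terms of the sum are nonnegative. If $|O(\pi)|>Ck$, use (T2). Otherwise, some $E\in\mathcal E_0$ is disjoint from $O(\pi)$. For $i\in E$, (12) gives $w_iJ(\pi^i,u_i)\ge\omega\kappa\sigma_i/n\ge\eta F_i$. The test $\chi_E$ then proves (13). For large $n$, the right side of (13) is bounded below by a positive constant.

Now draw a uniformly random $k$-subset $I\subseteq[n]$, and let
$$\mathcal E_I=\{E\in\mathcal E_0:|E\cap I|\ge k/2\}.$$
By (T1), playing $\pi^{\rm on}$ in the copies in $I$ and $\pi^{\rm off}$ elsewhere gives $\Psi_{\mathcal E_I}\le0$. The complement of any $E\in\mathcal E_0$ has at most $n/16$ elements. A union bound over subsets of the $k$ draws therefore gives
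$$\Pr(E\notin\mathcal E_I)\le2^k16^{-k/2}=2^{-k}. \tag{14}$$

For each $\pi$, fix a *reference answer*: a worst-case model in $\mathcal U(\mathcal E_0)$ that uses a single test. If that test is $\chi_0$, or is $\chi_E$ with $E\in\mathcal E_I$, then the reference answer is also a worst-case model in the smaller set $\mathcal U(\mathcal E_I)$. In that case, let the oracle for $\mathcal U(\mathcal E_I)$ return it. Otherwise, let the oracle return any maximizer.

Fix the random seed of an algorithm that makes at most $q$ calls. Run it on the reference answers for at most $q$ calls, and treat its output, if any, as one more query. These queries do not depend on $I$. By (14), with probability at least $1-(q+1)2^{-k}$, all their tests remain available in $\mathcal U(\mathcal E_I)$. On this event, the real run agrees with the reference run, and its output satisfies $\Psi_{\mathcal E_I}=\Psi_{\mathcal E_0}$. By (13), that output is suboptimal by a constant. Averaging over the seed, success probability $1/2$ requires $q+1\ge2^{k-1}$.

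It remains to check the parameters. All costs are bounded independently of $n$, so one fixed rescaling puts them in $[0,1]$. By (5), the hub has mass $\Theta(1)$ and every other state has mass $\Theta(1/n)$, so $M=O(1)$. By irreducibility and compactness, the chain reaches the hub within $S$ steps with probability bounded below, uniformly in $n$, the policy, the model and the initial state. The hub has a self-loop of probability $1/2$, so the probability of being there at time $S$ is also bounded below. This Doeblin condition gives $t_{\rm mix}=O(1)$.

**Part 2.** Use $\mathcal U_0=\{u,u'\}$ without the added constant $\theta$. Given a hitting set instance $\mathcal E$ on $[n]$ and an integer $1\le k\le n$, set $m=1$. List the following $2n+|\mathcal E|+1$ models.

- For each $i$ and each model of $\mathcal U_0$, use its kernel in all copies and its costs in copy $i$ only.
- For each test $\chi_0$ and $\chi_E$, $E\in\mathcal E$, use the kernel of $u$ in all copies and the cost vector of that test.

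Suppose that $\mathcal E$ has a hitting set $I$ of size at most $k$. Playing $\pi^{\rm on}$ on $I$ and $\pi^{\rm off}$ elsewhere shows that $\Psi^\star\le0$, by Lemma C.1 and (T1). So any $\epsilon$-optimal policy $\pi$ has $\Psi(\pi)\le\epsilon$.

For $i\notin O(\pi)$, the models of the first kind give $\omega\kappa\sigma_i/n\le\epsilon$, and hence $F_i\le\epsilon/(\kappa\omega^2)$. If $O(\pi)$ missed some $E\in\mathcal E$, we would have
$$\epsilon\ge\chi_E\ge\frac{\omega\rho}n-\frac{n\epsilon}{\kappa\omega^2}.$$
If $|O(\pi)|>Ck$, then (T2) would give $\epsilon\ge1/(\omega n)$. Both are impossible when $\epsilon$ is a sufficiently small constant times $n^{-2}$.

Thus $O(\pi)$ is a hitting set of size at most $Ck$. Trying every $k$ and keeping the smallest hitting set found gives a $C$-approximation, which is NP-hard. ∎

*Proof of Corollary 4.6.* The kernels of Example 2.2 form a convex class with two actions. By Theorem 4.2, it does not have product form. Apply part 1 of Theorem 4.5, and then Lemma A.2. An oracle for either problem simulates an oracle for the other. The hub keeps a self-loop of probability $1/4$, so the same Doeblin argument bounds the mixing time. ∎

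*Proof of Corollary 4.7.* The average-cost claim follows from Example 4.3 and Theorem 4.4.

For the discounted claim, consider a two-state queue with two actions and
$$\alpha_{11}=1,\qquad\alpha_{12}=\tfrac12,\qquad\beta_{21}=\beta_{22}=1,\qquad\mu_2=\tfrac12,\qquad\lambda_1\in\{\tfrac14,\tfrac12\}.$$
Its normalized discounted cost from the uniform distribution is the average cost of the restart kernel with entries $\gamma p_{sas'}+b$, where $b=(1-\gamma)/2$. If action $a$ is played in state 1, this kernel has
$$\frac{d_2}{d_1}=\frac{\gamma\lambda_1\alpha_{1a}+b}{\gamma/2+b}.$$
Product form would force the $2\times2$ matrix of numerators, indexed by $\lambda_1$ and $a$, to have rank one. Its determinant has absolute value $\gamma b/8\neq0$. So Lemma C.1 applies to these two rational restart kernels.

Place $n$ such queues consecutively on a line, initially with no transitions between them. The normalized discounted cost from the uniform distribution is $\frac1n\sum_iJ(\pi^i,u_i)$. Hence (12) holds with $w_i=1/n$ and with discounted frequencies $F_i$. The proof of part 2 of Theorem 4.5 applies unchanged.

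Finally, connect neighboring queues in both directions with probability $\zeta<1/2$, taken from the self-loops. The result is a single queue of the form in Example 4.3. The two processes can be coupled so that they differ by time $t$ with probability at most $t\zeta$. For costs in $[0,1]$, every normalized discounted cost therefore changes by at most $\zeta/(1-\gamma)$. Taking $\zeta$ to be a small enough rational constant times $n^{-2}$ preserves the reduction. ∎
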